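# Recomputing the Critical Item of the Capacitated Subtree of a Tree Problem in Sublinear Amortized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacitated subtree of a tree problem (CSTP) asks for a most profitable rooted subtree whose demand fits a given capacity. Cho and Kim showed that its linear programming (LP) relaxation is determined by a critical item, which they find in $O(n^2)$ time on a tree with $n$ nodes. Known parametric search methods take $O(n)$ time, and hence $O(qn)$ time for the $q$ subproblems of a branch-and-bound run.

Counting arithmetic operations at unit cost, we compute the exact LP values and critical items of $q$ subproblems in $O(n\log(q+1)+q\sqrt n)$ time, provided that each differs from the previous one in at most one node and the capacity. A second algorithm takes $O(h\log^4 n)$ worst-case time per such change after near-linear set-up. Here $h\le\sqrt n$ is the largest number such that the tree has $h$ disjoint complete subtrees of at least $h$ nodes each. Among algorithms that form solution values by additions only, this is optimal on every tree up to a polylogarithmic factor. We also compute all $2n$ LP bounds obtained by fixing one variable in $O(n\log^2 n)$ total time.

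## 1. Introduction

Let $T$ be a rooted tree with $n$ nodes, in which node $i$ has a profit $c_i$ and a demand $d_i\ge0$. In the capacitated subtree of a tree problem (CSTP), also called the tree knapsack problem, we look for a subtree with the same root whose demand is at most $H$ and whose profit is as large as possible.

CSTP describes the choice of subscribers for one concentrator in a local access telecommunication network (see Cho and Kim [4]). It contains the 0-1 knapsack problem and is therefore NP-hard. It can be solved by dynamic programming (see Johnson and Niemi [13]) or by branch-and-bound (B&B).

The main theorem of Cho and Kim [4, Theorem 2] expresses the optimum of the linear programming (LP) relaxation through a *critical item*, which they find in $O(n^2)$ time (see also Shaw and Cho [16]). For a single instance, faster methods are known. Horn [12] studied the underlying ratio decomposition in scheduling, and Carlson and Eppstein [3] list the optimal subtrees for all Lagrangian multipliers in $O(n\log n)$ time. The parametric search of Fernández-Baca and Slutzki [6] solves the Lagrangian dual in $O(n)$ time, matching the result of Balas and Zemel [1] for the 0-1 knapsack problem. Dose *et al.* [5] recently described the LP optimum under general precedence constraints.

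Linear time cannot be improved for one instance. A B&B algorithm, however, needs a critical item at each of its $q$ subproblems, and the methods above then take $O(qn)$ time. Sublinear updates are known for propagating ordinary knapsack constraints (Katriel *et al.* [14]) and for approximating monotone dynamic programs (Henzinger *et al.* [11]). We know of no earlier sublinear bound for the exact LP value of CSTP. The difficulty is that one change can alter a linear number of the ratios on which the critical item depends.

Our main result, Theorem 3, solves the LP relaxations of $q$ subproblems in

$$O\big(n\log(q+1)+q\sqrt n\big)$$

time when consecutive subproblems differ in at most one node and the capacity. It is deterministic and works online. For $q=1$ it gives the known linear bound, and for long runs it lowers the cost of a B&B node from $O(n)$ to $O(\sqrt n)$.

We also identify the feature of the tree that governs this cost. Let $h$ be the largest number such that $T$ has $h$ disjoint complete subtrees with at least $h$ nodes each. After $O(n\log^2n)$ set-up time, a change can be processed in $O(h\log^4n)$ worst-case time (Theorem 4). On every tree, algorithms that form solution values by additions only, as ours do, need $\Omega(h/\log n)$ amortized time (Theorem 5). Finally, the bound obtained by trying both values of every variable can be computed in $O(n\log^2n)$ time (Corollary 1), against $O(n^2)$ for $2n$ linear-time computations. It can be smaller than the bound of [4] by a factor of order $n$.

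Section 2 fixes the problem and the model. Section 3 decomposes the uncapacitated problem, and Section 4 uses the decomposition to find critical items and upper bounds. Section 5 treats sequences of subproblems. Section 6 contains an example and the lower bound, and Section 7 gives our conclusions.

## 2. Problem Formulation

Let the $n\ge2$ nodes of $T$ be labeled $0,\dots,n-1$ in depth-first preorder from the root $0$. Let $p_i$ be the predecessor of $i$. The *complete subtree* $T(i)$ consists of $i$ and all its descendants. Profits are integers, and demands and the capacity are non-negative integers. We write $c(A)$ and $d(A)$ for sums over a node set $A$. The problem is

$$
\text{(CSTP)}\qquad \max\Big\{\sum_i c_ix_i\ \Big|\ x_{p_i}\ge x_i\ (i\ne0),\ \ \sum_i d_ix_i\le H,\ \ x_i\in\{0,1\}\Big\}. \tag{2.1}
$$

A *subproblem* may also fix some variables to 0 or 1. To *evaluate* a subproblem is to report that its LP relaxation is infeasible, or else to report:

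i) the LP value $Z$, which gives the upper bound $U_1=\lfloor Z\rfloor$ of [4];

ii) the critical item (Definition 1), if there is one;

iii) the profit $c(S)$ of the set $S$ of nodes with $x_i=1$ in an optimal LP solution, which is a lower bound.

A *change* replaces the profit, demand and status (free, 0 or 1) of one node, and may also replace $H$. The tree itself stays the same. Arithmetic operations and comparisons take unit time.

To remove fixings and ties, let $\sigma_i$ be $1$, $-1$ or $0$ according as $x_i$ is fixed to 1, fixed to 0 or free. Replace $c_i$ by

$$\sigma_iM+c_i-\varepsilon\, i\,d_i \tag{2.2}$$

and drop the fixings. For large $M$ and small $\varepsilon>0$, an optimal LP solution first maximizes $\sum\sigma_ix_i$ and then the original objective, since the polytope has finitely many vertices. The relaxation of the subproblem is feasible exactly when the first maximum equals the number of variables fixed to 1. In that case the second maximum is $Z$.

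We never multiply two profits. Profits and multipliers can therefore be stored as triples of coefficients of $M,1,\varepsilon$ and compared lexicographically. Any finite computation then agrees with one for suitable real $M$ and $\varepsilon$. In the proofs of Sections 3 to 5, $c_i$ denotes (2.2), and the values reported are the middle coefficients.

## 3. Uncapacitated Subtree of a Tree Problem

For $\lambda\ge0$, let $w_\lambda(A)=c(A)-\lambda d(A)$. The highest node of a connected node set $K$ is its *top*. A subset of $K$ is *closed* if it contains the predecessor of each of its nodes other than the top of $K$. The empty set is closed.

**Lemma 1.** *On a nonempty family of node sets that is closed under union and intersection, $w_\lambda$ has a smallest maximizer $A(\lambda)$. If $\lambda'>\lambda$, then $A(\lambda')\subseteq A(\lambda)$, with equality when $\lambda'$ is close enough to $\lambda$.*

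**Proof:** Since $w_\lambda(A\cup A')+w_\lambda(A\cap A')=w_\lambda(A)+w_\lambda(A')$, the intersection of two maximizers is a maximizer. Now let $A=A(\lambda)$ and $A'=A(\lambda')$. Comparing $A$ with $A\cup A'$ gives $w_{\lambda'}(A'\setminus A)\le w_\lambda(A'\setminus A)\le0$. Hence $A\cap A'$ maximizes $w_{\lambda'}$, and $A'\subseteq A$. The family is finite, so for $\lambda'$ close to $\lambda$ the set $A'$ also maximizes $w_\lambda$ and thus contains $A$. □

Let $S(\lambda)$ be the smallest maximizer among the closed subsets of $T$. We compute it on a balanced decomposition built from the heavy paths of Sleator and Tarjan [17].

We first make the tree binary. If $v$ has children $u_1,\dots,u_t$, ordered so that $T(u_t)$ is largest, replace $v$ by a path $v=v^1,\dots,v^t$ and attach $u_j$ to $v^j$. The new nodes have zero profit and demand. The resulting tree $T'$ has $N\le2n$ nodes, and $|T'(v)|\le2|T(v)|$. Discarding the new nodes maps the closed sets of $T'$ onto those of $T$, preserving weight and inclusion. Thus $S(\lambda)$ consists of the original nodes of the smallest maximizer in $T'$.

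Join each non-leaf of $T'$ to a child with the largest complete subtree. This partitions $T'$ into *heavy paths*. The complete subtree of the other child, if any, is the *light subtree* of the node. For a heavy path $v_1,v_2,\dots$, the *segment* $K[a,e]$ consists of the *spine* $v_a,\dots,v_e$ and the light subtrees of these nodes. Every complete subtree is a segment.

Starting with $T'$, we process each segment $K=K[a,e]$ with $|K|>1$ in one *round*. Choose $i$ so that $K[a,i-1]$ and $K[i+1,e]$ have at most $|K|/2$ nodes each. Then make the following splits, omitting any that has an empty part:

i) $K$ into $K[a,i-1]$ and $K[i,e]$;

ii) $K[i,e]$ into $K[i,i]$ and $K[i+1,e]$;

iii) $K[i,i]$ into $\{v_i\}$ and the light subtree of $v_i$.

The two outer segments and the light subtree are processed recursively. All sets that arise are called *pieces*, and they form a binary hierarchy. The spine of $\{v_i\}$ is $v_i$. A piece is *complete* if it is a complete subtree of $T'$. The two *parts* of a piece $K$ are written $K_1,K_2$ in the order above. The top of $K_2$ is a child of the last spine node of $K_1$, so $K_1$ is never complete.

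**Lemma 2.** *The hierarchy can be built in $O(n)$ time. For every $t>0$, each node lies in $O(1)$ pieces of size in $(t,2t]$. There are $O(N/b)$ pieces of size greater than $b$, and only $O(\sqrt{uN/b})$ of them meet a given set of $u$ nodes.*

**Proof:** Of the sets left by a round on $K$, only the light subtree can have more than $|K|/2$ nodes. This cannot happen when $K$ is complete, and a light subtree is complete. Thus two rounds at least halve the size, which proves the second claim.

It follows that $O(N/(2^jb))$ pieces have size in $(2^jb,2^{j+1}b]$. The number of these that meet $u$ given nodes is $O(\min\{u,N/(2^jb)\})=O(2^{-j/2}\sqrt{uN/b})$. Summing over $j\ge0$ gives both counts.

If the subtree sizes along each heavy path are stored in an array, a round takes $O(\log|K|)$ time by binary search. The total is $O(\sum_j jN/2^j)=O(n)$. □

In particular, the hierarchy has depth $O(\log n)$. Let $\mathcal P(b)$ be the partition of $T'$ into maximal pieces of size at most $b$. It has $O(N/b)$ members for $1\le b\le2N$.

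For a piece $K$, let $X_K(\lambda)$ be the smallest maximizer of $w_\lambda$ among its closed subsets. If $K$ is not complete, let $Y_K(\lambda)$ be the smallest maximizer among the closed subsets containing the spine. If $K$ is complete, put $Y_K=X_K$. Define

$$\Delta_K(\lambda)=w_\lambda(Y_{K_1})+w_\lambda(X_{K_2})-w_\lambda(X_{K_1}),$$

where all sets are taken at $\lambda$. For a single node put $\Delta_K(\lambda)=w_\lambda(K)$, so that $X_K=K$ exactly when $\Delta_K>0$.

**Lemma 3.** *Every piece $K$ has a threshold $\tau_K\in[0,\infty]$ such that, for $\lambda\ge0$, we have $\Delta_K(\lambda)>0$ if and only if $\lambda<\tau_K$. If $|K|>1$, then*

$$
X_K=\begin{cases}Y_{K_1}\cup X_{K_2}&\text{if }\lambda<\tau_K\\ X_{K_1}&\text{otherwise,}\end{cases}
\qquad
Y_K=\begin{cases}X_K&\text{if }K\text{ is complete}\\ Y_{K_1}\cup Y_{K_2}&\text{otherwise.}\end{cases}
\tag{3.1}
$$

**Proof:** In any piece, comparing $Y$ with $X\cup Y$ gives $w_\lambda(X\setminus Y)\le0$, so $X\subseteq Y$ by the minimality of $X$. Each of the three weights in $\Delta_K$ is a maximum of finitely many linear functions. Hence $\Delta_K$ is continuous and piecewise linear, with slope $d(X_{K_1})-d(Y_{K_1})-d(X_{K_2})\le0$. For a single node the slope is $-d(K)\le0$. This gives the threshold.

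A closed subset of $K$ either lies in $K_1$ or contains the spine of $K_1$. The smallest maximizers of these two kinds are $X_{K_1}$ and $Y_{K_1}\cup X_{K_2}$, and the first is contained in the second. This proves the formula for $X_K$. Once the spine of $K$ is included, the choices in $K_1$ and $K_2$ are independent, which proves the formula for $Y_K$. □

The *record* of $K$ at $\lambda$ lists the profit, demand and number of original nodes of both $X_K(\lambda)$ and $Y_K(\lambda)$. By Lemma 3, it is computed from the records of $K_1$ and $K_2$ in constant time.

The *keys* of $K$ are the positive finite thresholds of $K$ and of the pieces below it. There are fewer than $2|K|$ of them, and the record changes only at keys. The keys inside an interval $[\alpha,\beta)$ cut it into half-open *rows*. The sorted list of rows with their records is the *table* of $K$ on that interval. The table on $[0,\infty)$ is the *full table*.

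The table of $K$ is obtained from those of $K_1$ and $K_2$ in linear time. We merge the two lists, and since $\Delta_K$ is linear on each resulting row, we can find and insert the one possible new key $\tau_K$.

## 4. Critical Item and Upper Bound

For large $\lambda$ we have $d(S(\lambda))=0$. By Lemma 1 we may therefore define

$$\lambda^*=\min\{\lambda\ge0\mid d(S(\lambda))\le H\},\qquad S=S(\lambda^*).$$

If $\lambda^*>0$, let $S^-$ be the value of $S(\lambda)$ immediately below $\lambda^*$, and let $B=S^-\setminus S$. The following is Theorem 2 of [4] in the form that we need.

**Theorem 1.** *The LP relaxation of (2.1), with profits (2.2), has the value $c(S)+\lambda^*(H-d(S))$. If $\lambda^*=0$, the incidence vector of $S$ is optimal. Otherwise $B$ is connected, and an optimal solution equals 1 on $S$, $\mu=(H-d(S))/d(B)\in[0,1)$ on $B$, and 0 elsewhere.*

**Proof:** A feasible $x$ is the average of the incidence vectors of the closed sets $\{i\mid x_i>t\}$, $0\le t<1$. Its profit is thus at most $w_{\lambda^*}(S)+\lambda^*H$. If $\lambda^*=0$, then $S$ attains this value. Otherwise $d(S)\le H<d(S^-)$, and both $S$ and $S^-$ maximize $w_{\lambda^*}$. The stated solution is their convex combination with demand $H$, so it attains the value.

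Let $B'$ be a component of $B$. Both $S\cup B'$ and $S^-\setminus B'$ are closed. Hence $w_{\lambda^*}(B')\le0$, while $w_\lambda(B')>0$ immediately below $\lambda^*$ by the minimality of $S^-$. It follows that $d(B')>0$ and $c(B')/d(B')=\lambda^*$.

By (2.2), the coefficient of $\varepsilon$ in this ratio is minus the demand-weighted mean label of $B'$. All proper ancestors of the top of $B'$ lie in $S$. Different components therefore lie in disjoint complete subtrees, occupy disjoint label intervals, and have different mean labels. So there is only one component. □

**Definition 1.** If $\lambda^*>0$, the top $s$ of $B$ is the *critical item*.

For positive profits and demands and no fixings, this is the critical item of [4] under a particular rule for ties. Indeed, the proof shows that at each jump $S(\lambda)$ loses one complete subtree of the current tree, of ratio $\lambda$. No complete subtree of the current tree has a smaller ratio, since that tree still maximizes $w_\lambda$. These are the deletions made in [4].

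A *test* at $\lambda$ computes $d(S(\lambda))$ and so decides whether $\lambda<\lambda^*$. Every evaluation begins with a test at 0, which completes it if $\lambda^*=0$. We describe the remaining case. A *bracket* is an interval $[\alpha,\beta)$ with $0\le\alpha<\lambda^*\le\beta\le\infty$. We write $\lambda^-$ for any multiplier with $S(\lambda^-)=S^-$.

The table of $T'$ on a bracket gives both multipliers. The last row on which $d(S(\lambda))>H$ is $[\lambda^-,\lambda^*)$.

**Lemma 4.** *The critical item can be found in one descent of the hierarchy, which reads the records at $\lambda^*$ and $\lambda^-$ of the two parts of each visited piece.*

**Proof:** By (3.1), the intersection of $X_{T'}(\lambda)$ with a piece $K$ is $\emptyset$, $X_K(\lambda)$ or $Y_K(\lambda)$. Given the case for $K$, the records of $K_1$ and $K_2$ determine their cases. Comparing the numbers of original nodes at $\lambda^*$ and $\lambda^-$ then shows whether $K_1$ meets $B$.

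Suppose $s\in K$. If $K_1$ misses $B$, then $s\in K_2$. If $K_1$ meets $B$, then $s\in K_1$, because no node of $K_2$ is an ancestor of a node of $K_1$. □

The next algorithm alternates median tests with coarsening of the tree. This is the principle of the linear-time searches in [3] and [6]. We need to start it from a partition that is already coarse.

**Algorithm 1.**

```
input: a bracket, and the tables on it of the pieces in P(b)
begin
  while (b < N) do
  begin
    if (the tables contain a key) then
      test the median of their keys;
      shrink the bracket and restrict the tables to it;
    end if
    merge the tables into those of P(2b);  b := 2b;
  end
  read λ* and λ⁻ from the table of T′;
end
```

**Lemma 5.** *If $1\le b\le N$ and the input tables have $O(N/b)$ keys in total, Algorithm 1 takes $O(N/b)$ time.*

**Proof:** Let iteration $j$ start with $m_j=O(N/(2^jb))$ tables holding $t_j$ keys in total. Finding the median [2] and testing it take $O(m_j+t_j)$ time. So does the merging, since by Lemma 2 each key takes part in $O(1)$ merges. Each merge creates at most one key, so $t_{j+1}\le t_j/2+m_j$. Consequently $\sum t_j\le2t_0+2\sum m_j=O(N/b)$. □

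With $b=1$ this evaluates one subproblem in linear time. Subproblems close to a known one can be evaluated much faster.

**Theorem 2.** *After $O(n\log n)$ set-up time for a reference subproblem, any subproblem that differs from it in at most $k\ge1$ listed nodes and in the capacity can be evaluated in $O(k\log^2n)$ time.*

**Proof:** Compute the full tables of all pieces. Let each row point to the rows of the two parts that contain it. This takes $O(\sum_K|K|)=O(n\log n)$ time.

Call a piece *affected* if it contains a listed node. There are $O(k\log n)$ affected pieces. From a row of the reference table of $T'$, the pointers give the records of all maximal unaffected pieces in $O(k\log n)$ time. The records of the affected pieces at the left end of the row are then computed bottom-up with the new data. Thus a test there takes $O(k\log n)$ time, and binary search finds a row that is a bracket in $O(k\log^2n)$ time.

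On this bracket every unaffected piece has a one-row table. Computing the tables of the affected pieces creates $O(k\log n)$ keys, each of which takes part in $O(\log n)$ merges. This gives $\lambda^*$ and $\lambda^-$ in $O(k\log^2n)$ time. The records needed for Theorem 1 and Lemma 4 are obtained through the pointers, as in a test. □

Let $Z_i^a$ be the LP value with $x_i$ fixed to $a$, taken as $-\infty$ in case of infeasibility.

**Corollary 1.** *All $2n$ values $Z_i^a$ can be computed in $O(n\log^2n)$ time. So can*

$$U^*=\min_i\ \big\lfloor\max\{Z_i^0,Z_i^1\}\big\rfloor,$$

*which lies between the optimal value of CSTP and $U_1$.*

## 5. Upper Bounds in a Branch-and-Bound Algorithm

In a B&B run many changes accumulate, and Theorem 2 no longer helps. Following Frederickson's use of clusters in dynamic graphs [8], we keep full tables only for small pieces. A search over all these tables would still lose logarithmic factors. We avoid this with a grid of multipliers whose records are repaired only when they are tested. The points tested most often are then the cheapest to repair.

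A *step* is a change, possibly empty, followed by an evaluation.

**Lemma 6.** *Let $b$ be an integer with $1\le b\le\sqrt N$. After $O(N\log 2b)$ set-up time, steps can be processed online in phases of at most $b$ steps, each phase taking $O(N)$ time.*

**Proof:** Put $m=\lceil N/b\rceil$, so that $b\le m$ and $bm\le2N$. Call the members of $\mathcal P(b)$ *base* pieces and the pieces above them *large*. There are $O(m)$ of each.

We keep the full tables of all pieces of size at most $b$. By Lemma 2, they are built in $O(N\log2b)$ time. A change requires rebuilding those that contain one node, whose sizes sum to $O(b)$. The base tables hold fewer than $2N$ keys, and a change inserts fewer than $2b$.

*The grid.* The grid is a finite set of multipliers containing 0. It cuts $[0,\infty)$ into half-open *slabs*. The *load* of an interval is the number of keys in its interior, summed over the base tables. We keep the load of every slab at most $4m$. Each grid point stores its current row in every base table. It also stores the records of all large pieces, which may be out of date, and the time when they were last correct. The positive grid points are kept in a 2-3 tree with points in all its nodes, that is, a B-tree of order 3.

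The initial grid is found by repeated median splitting in $O(N\log2b)$ time and has $O(b)$ points.

At the start of a phase, scan the positive points from left to right. Delete a point whenever the union of its two adjacent slabs has load at most $4m$. For each surviving point this union has load greater than $4m$, and a key lies inside at most two such unions. So at most $4N/(4m)\le b$ positive points survive. Then rebuild the 2-3 tree and all stored rows and records. Since the grid has $O(b)$ points, merging it with every base table supplies the required counts and rows. All this takes $O(N+bm)=O(N)$ time.

*Changes.* We log the changed base piece. Merging its old and new tables with the grid updates the loads and stored rows in $O(b)$ time. If a slab now has load greater than $4m$, its load is at most $6m$. We insert the median of its keys as a grid point, leaving two loads of at most $3m$. The rows stored at the left end of the slab let us list these keys and initialize the new point in $O(m)$ time.

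Consider the sum of $\max\{0,\text{load}-3m\}$ over the slabs. It is at most $2N$ at the start of the phase. It grows by at most $2b$ in a change and falls by more than $m$ in an insertion. A phase therefore has at most $(2N+2b^2)/m\le4b$ insertions. They cost $O(N)$ in total, and the grid keeps $O(b)$ points.

*Evaluations.* Test 0 in $O(m)$ time. Then descend the 2-3 tree, testing at most two points per level, to find a slab that is a bracket. Copy the base tables on this slab and run Algorithm 1, in $O(m)$ time. Since $\lambda^*$ and $\lambda^-$ lie in the closure of the slab, the records of all base and large pieces at these multipliers take $O(m)$ time. The descent of Lemma 4 enters one base piece, whose inner records take $O(b)$ time. Apart from the tests in the 2-3 tree, the evaluations of a phase thus cost $O(bm)=O(N)$.

*Tests in the 2-3 tree.* The *age* of a grid point is the number $u\le b$ of changes since its records were last brought up to date. To test it, walk upward from the last $u$ logged pieces, stopping at pieces already visited, and recompute the visited large pieces bottom-up. By Lemma 2 this takes $O(1+u+\sqrt{um})=O(1+\sqrt{um})$ time, and it resets the age to zero.

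Give the leaves of the 2-3 tree height 0. Within a phase there are only insertions, so the height of a point never decreases. At the end of the phase, $O(b/2^j)$ points have height at least $j$. Hence the tests made at height $j$ involve only $O(b/2^j)$ different points.

The ages at which one point is tested sum to at most $b$. So the at most $2b$ tests at height $j$ have total age $O(b^2/2^j)$. By the Cauchy–Schwarz inequality they cost

$$O\Big(b+\sqrt{m\cdot b\cdot b^2/2^j}\Big)=O\big(b+2^{-j/2}\,bm\big).$$

The sum over the $O(\log2b)$ heights is $O(N)$. □

**Theorem 3.** *Let $q\ge1$ subproblems be given one at a time, each after the first arising from its predecessor by a change. They can be evaluated online and deterministically in $O(n\log(q+1)+q\sqrt n)$ total time.*

**Proof:** Let $\bar b=\lfloor\sqrt N\rfloor$. In stage $i=0,1,\dots$, set up Lemma 6 afresh with $b=\min\{2^{2^i},\bar b\}$. If $b<\bar b$, the stage lasts one phase of $b$ steps. Otherwise it lasts to the end.

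Stage $i\ge1$ is reached only if $q\ge2^{2^{i-1}}$. The set-up and first phase of stage $i$ cost $O(2^iN)$, so these costs sum to $O(N\log(q+1))$. There are at most $q/\bar b$ further phases, which cost $O(q\sqrt N)$. □

The theorem applies directly to depth-first B&B. The incumbent value below is initially 0.

**Algorithm 2.**

```
Procedure explore
begin
  evaluate the current subproblem, obtaining Z, s and c(S);
  if (it is infeasible) then return;
  incumbent := max{incumbent, c(S)};
  if (⌊Z⌋ > incumbent) then
    for a := 1 down to 0 do
    begin
      fix x_s := a;  explore;  release x_s;
    end
  end if
end
```

When the algorithm branches we have $Z>c(S)$, so $x_s$ is fractional and not yet fixed. Each edge of the decision tree causes two changes. The ancestors and descendants of $s$ need no separate changes, since (2.1) enforces their values. If the fixings are kept in linked lists with shared tails, one pointer remembers the best subproblem, and its subtree is recovered in $O(n)$ time at the end.

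**Corollary 2.** *A run of Algorithm 2 that generates $q$ subproblems takes $O(n\log(q+1)+q\sqrt n)$ time. The same bound holds for the evaluations under any depth-first rule that branches on single variables.*

On many trees we can do better.

**Definition 2.** The *breadth* $h(T)$ is the largest integer $h$ such that $T$ has $h$ disjoint complete subtrees with at least $h$ nodes each.

Clearly $1\le h(T)\le\sqrt n$. If $T$ consists of $\ell$ paths from the root, with any number of subtrees of at most $r$ nodes attached, then $h(T)\le\max\{\ell,r\}$.

**Lemma 7.** $h(T')\le2h(T)$.

**Proof:** Let $h'=h(T')$, and call an original node $v$ *wide* if $|T(v)|\ge h'/2$. Take $h'$ disjoint complete subtrees $T'(a)$ with at least $h'$ nodes each. If $a$ lies on the path replacing $v$, then $v$ is wide. Starting from $v$, move to the last child as long as that child is wide. We stop at a wide node with no wide child, and the last node of its replacement path lies in $T'(a)$. So we obtain $h'$ different such nodes. None is an ancestor of another, and hence $h(T)\ge\lceil h'/2\rceil$. □

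**Theorem 4.** *Let $h=h(T)$. After $O(n\log^2n)$ set-up time, each change and the following evaluation take $O(h\log^4n)$ deterministic worst-case time.*

**Proof:** We maintain the thresholds in place of the tables, much as Overmars and van Leeuwen [15] maintain the bridges of a convex hull. All keys are also kept in one balanced search tree.

Let $h'=h(T')\le2h$. Call $v$ *big* if $|T'(v)|>h'$, and *terminal* if it is big and has no big child. There are at most $h'$ terminal nodes. A piece is *marked* if it contains one, so $O(h\log n)$ pieces are marked. A complete subtree contained in an unmarked piece has at most $h'$ nodes.

*Unmarked pieces.* For $v\in K$, define $\xi_K(v),\theta_K(v)\in[0,\infty]$ by

$$v\in X_K(\lambda)\iff\lambda<\xi_K(v),\qquad v\in Y_K(\lambda)\iff\lambda<\theta_K(v).$$

For a single node, $\xi_K=\tau_K$, and $\theta_K=\infty$ unless the node is a leaf. By (3.1) and $X_{K_1}\subseteq Y_{K_1}$,

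$$\xi_K=\max\{\xi_{K_1},\min\{\tau_K,\theta_{K_1}\}\}\ \text{ on }K_1,\qquad \xi_K=\min\{\tau_K,\xi_{K_2}\}\ \text{ on }K_2.$$

Moreover, $\theta_K=\xi_K$ if $K$ is complete, and otherwise $\theta_K$ is inherited from the parts. Thus one value $\theta_K(v)$ is computed from the thresholds in $O(\log n)$ time.

Each unmarked piece $K$ stores its nodes in a balanced search tree ordered by $\theta_K$, with subtree sums of profits, demands and counts. This gives the totals of $Y_K(\lambda)$ in $O(\log n)$ time. The initial thresholds come from the full tables, so the set-up takes $O(n\log^2n)$ time.

If $K$ is complete and unmarked, it has at most $h'$ nodes. If it is not complete, $Y_K$ is the union of the spine and the sets $X_L$ for the light subtrees $L\subseteq K$ hanging from the spine. In either case a change at $v\in K$ affects at most $h'$ entries. These are all of $K$, or the light subtree containing $v$, or $v$ alone if it is on the spine.

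*Records.* To obtain a record of any piece at $\lambda$, unfold (3.1) into $X$-calls and $Y$-calls using the stored thresholds. Answer $Y$-calls on unmarked pieces from their search trees. Each piece receives $O(1)$ calls.

An $X$-call makes at most one $X$-call and one $Y$-call, so the $X$-calls form chains of length $O(\log n)$. A chain starts either at the initial piece or at a marked complete piece that receives a $Y$-call. Apart from the initial piece, such a piece is a light subtree with a big top. The heavy path from this top contains a terminal node, namely its last big node. Hence there are $O(h)$ chains.

Every call other than the initial ones is made by a chain or by a marked piece. There are thus $O(h\log n)$ calls, and a record takes $O(h\log^2n)$ time.

*Changes.* Process the $O(\log n)$ pieces containing the changed node bottom-up. When we reach $K$, all data below it are correct. Search the tree of keys using the sign of $\Delta_K$. After $O(\log n)$ records, we either know that $\tau_K=0$ or have located it between consecutive keys, with 0 and $\infty$ as end points. Outdated keys of higher pieces only refine this search. Since $\Delta_K$ is linear on the interval found, we obtain $\tau_K$ in $O(h\log^3n)$ time and replace its old key. If $K$ is unmarked, we also refresh its affected entries in $O(h\log n)$ time. The total is $O(h\log^4n)$.

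*Evaluations.* Since $S(\lambda)$ changes only at keys, one more search gives $\lambda^*$, and we take the preceding key, or 0, as $\lambda^-$. Together with Lemma 4 this needs $O(\log n)$ records. □

## 6. Example and Lower Bound

To illustrate Corollary 1, let $n\ge4$ and $H=n$. The root has profit 0 and demand 1. Its only child, node 1, has profit 0 and demand $n-2$. The other $n-2$ nodes are children of node 1, with unit profits and demands.

Ignoring $\varepsilon$, the set $S(\lambda)$ is the whole tree below $\lambda^*=(n-2)/(2n-3)$ and is empty from there on. The root is the critical item, and $Z=n(n-2)/(2n-3)$. Branching on it helps little, since $Z_0^1=(n-1)/2$. However, $Z_1^0=0$ and $Z_1^1=1$. Thus $U^*=1$ is the optimal value, while $U_1$ is about $n/2$.

We now show that the breadth cannot be avoided in the following version of Fredman's semigroup model [9]. An algorithm is *additive* if it forms each reported $c(S)$ from 0 and the symbols $c_i$ by additions only, so that the result is formally $\sum_{i\in S}c_i$. It may reuse all earlier sums and may choose its additions by any computation. Our algorithms are additive, since the profits in their records and search trees are always formed by adding totals of disjoint sets.

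The construction below encodes matrix–vector products, in the manner of Henzinger *et al.* [10]. The division of the additions into levels is similar to the argument of Find *et al.* [7] for Kronecker products.

**Theorem 5.** *Let $T$ be any tree, let $h=h(T)$, and let $q$ be an integer with $q\ge3h$ and $h\ge16\log_2q$. There are non-negative data on $T$ and a sequence of at most $q$ subproblems on which every additive algorithm makes $\Omega(qh/\log q)$ additions, set-up included. Each subproblem after the first arises by fixing the current critical item or releasing the most recently fixed variable.*

**Proof:** Let $m=2^\ell$ be the largest power of two with $4m\le h$, and put $r=m+\ell$. Then $2r\le h$ and $m>h/8\ge2\log_2q$.

*The instance.* Choose $2r$ disjoint complete subtrees with at least $h$ nodes each. The first $m+1$ nodes of each, in preorder, form a *branch* with positions $0,\dots,m$. The node at position 0 is its *head*. Name the heads $f_1,\dots,f_r,g_1,\dots,g_r$. Put $D=rm+1$ and $H=rD+rm$, and assign the data as follows.

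i) A node at position $j\ge1$ has demand 1 and profit $m+1-j$.

ii) Head $g_{m+i}$, $1\le i\le\ell$, has demand $D+r2^{i-1}$. The other heads have demand $D$. The profit-to-demand ratios of the heads are integers greater than $m$, strictly decreasing in the order listed.

iii) Proper ancestors of heads have profit 1 and demand 0. All remaining nodes have profit 0 and demand 1.

Only heads will be fixed. The ratios never increase down the tree. So, after removing the subtrees of heads fixed to 0 and packing the heads fixed to 1, the greedy knapsack solution satisfies the precedence constraints and solves the LP relaxation.

Any $r$ heads have demand less than $H$, and any $r+1$ have demand greater than $H$. While more than $r$ heads remain and at most $r$ are fixed to 1, the unique optimum therefore contains $r$ full heads and a proper fraction of the best other head. That head is the critical item.

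*The sequence.* Given $y\in\{0,1\}^r$, do the following for $i=1,\dots,r$. Inductively, exactly $r$ of the heads $f_1,\dots,f_r,g_1,\dots,g_{i-1}$ remain, so $g_i$ is critical. Fix it to $y_i$. If $y_i=1$, the last remaining $f$-head becomes critical, and we fix it to 0. This preserves the induction hypothesis.

At the end, $r$ heads remain and leave capacity $rj$, where

$$j=m-\sum_{i=1}^{\ell}2^{i-1}y_{m+i}\in\{1,\dots,m\}.$$

The unique optimum consists of the proper ancestors of the heads and positions $0,\dots,j$ of the remaining branches.

For a vector $u\in\{0,1\}^m$, set $(y_1,\dots,y_m)=u$, run depth-first through all values of the last $\ell$ coordinates, and then release everything. This takes at most $4m+6(m-1)<10m$ changes and produces one answer for each pair $(u,j)$. Repeat it for a list of $R=\lfloor q/(10m)\rfloor\ge1$ vectors.

*Counting additions.* The *level* of an addition is the largest position of a branch node in its result, or 0 if there is none. Fix $j\ge1$. Let $z_1,\dots,z_m$ be the symbols at position $j$ in the branches of $g_1,\dots,g_m$, and set all other symbols to zero.

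The answer for $(u,j)$ becomes $\sum u_iz_i$. It uses only additions of level at most $j$, and those of smaller level now give zero. Hence the additions of level $j$ alone compute all $R$ forms $\sum u_iz_i$ from $0,z_1,\dots,z_m$.

Put $A=\lfloor Rm/(4\log_2q)\rfloor$. Programs with at most $A$ additions and $R$ designated outputs compute at most

$$(A+m+1)^{2A+R}\le q^{2A+R}<2^{Rm}$$

lists of forms. So some list of $R$ vectors needs more than $A$ additions, and it needs them at each of the $m$ levels. The total is at least $Rm^2/(4\log_2q)=\Omega(qh/\log q)$. □

Taking $q=n^2$ gives an amortized bound of $\Omega(h/\log n)$ per subproblem. When $h<32\log_2n$ this bound is trivial, so it holds on every tree. Among additive algorithms, Theorem 4 is therefore optimal on every tree within a factor $O(\log^5n)$. For $h=\Theta(\sqrt n)$, as in complete binary trees, the amortized cost in Theorem 3 is optimal within a factor $O(\log n)$.

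Theorem 5 concerns an adversarial walk in the decision tree. It gives no lower bound for solving CSTP itself, or for algorithms that are not additive.

## 7. Conclusions

The critical item and LP bound of CSTP can be recomputed after a change in $O(\sqrt n)$ amortized time, or in $O(h(T)\log^4n)$ worst-case time, after near-linear set-up. For additive algorithms, the breadth determines the cost on each tree up to a polylogarithmic factor. The stronger bound $U^*$ can be computed in $O(n\log^2n)$ time.

These results reduce the work per subproblem. The number of subproblems may still be exponential, and we have made no computational experiments. It remains open whether $O(h+\log n)$ time per change is possible, and how much can be gained by algorithms that are not additive.
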